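\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\C}{\boldsymbol{C}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\PP}{\boldsymbol{\Pi}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\0}{\boldsymbol{0}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Exact Recovery of Decaying Sparse Signals with Arbitrary Matrices\\ via Minimum Volume Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
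\maketitle

\begin{abstract}
Greedy algorithms recover a $K$-sparse signal $\x$ from $\y=\A\x$ more easily when the magnitudes of its nonzero entries decay. Existing guarantees of this kind rely on $\A$ being random, incoherent or well conditioned. In this paper, we determine what decay achieves for an arbitrary matrix. Let $\A$ be any integer matrix with column norms at most $H$, and let consecutive magnitudes of $\x$ differ by a factor of at least $1+H^{\gamma}$. For $\gamma>1$, we show that orthogonal matching pursuit with a modified selection rule finds an exact solution with at most $\frac{\gamma}{\gamma-1}K$ nonzero entries. This solution is $\x$ whenever every $\frac{\gamma}{\gamma-1}K+1$ columns are linearly independent. The factor $\frac{\gamma}{\gamma-1}$ is optimal for every $\gamma>1$: unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has a smaller factor, and none has a constant factor when $\gamma\le1$. For real matrices and slow decay, we show that it suffices to control the geometric mean of the singular values of submatrices. In particular, when $K$ is a power of the signal length, $O(K)$ Bernoulli or sub-Gaussian measurements recover all signals with any fixed decay ratio simultaneously and in polynomial time.
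\end{abstract}

\section{Introduction}

Many problems in signal processing and statistics ask for a $K$-sparse signal $\x\in\mathbb{R}^n$, that is, one with at most $K$ nonzero entries, given a sensing matrix $\A\in\mathbb{R}^{m\times n}$ and the measurements
\begin{equation}\label{e:model}
\y=\A\x .
\end{equation}
For a general $\A$, finding the sparsest solution of \eqref{e:model} is NP-hard \cite{Nat}, and so is approximating its sparsity within any constant factor \cite{AK}. Efficient algorithms, such as orthogonal matching pursuit (OMP) \cite{PRK}, are therefore analyzed under assumptions on $\A$, typically randomness \cite{TG} or the restricted isometry property (RIP) \cite{Zha}.

Prior information about the magnitudes of $\x$ weakens these assumptions. Wen and Yu \cite{WY} described such information by a nondecreasing function $\phi$ with
\begin{equation}\label{e:phi}
\|\x_S\|_1^2\le\phi(|S|)\|\x_S\|_2^2
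\end{equation}
for all subsets $S$ of the support $\Omega$ of $\x$. They bounded the success probability of OMP with a Gaussian matrix in terms of $\phi$. A main example is the class of $\alpha$-strongly-decaying signals \cite{DW}, in which each magnitude is at least $\alpha$ times the next. A fixed signal of this class, with $\alpha>1$ fixed, needs only $O(K+\ln n)$ Gaussian measurements \cite{WZY}.

For deterministic matrices, \cite{DW,EFS} give sufficient decay rates in terms of the extreme singular values of submatrices. In terms of the coherence $\mu$, the condition $\mu<1/K$ suffices for $K$-step OMP when $\alpha>2$, and no amount of decay relaxes it \cite{HDS}. For random decaying signals, $K$ can be of order $1/(\mu^2\ln n)$ \cite{Sch}.

These results lead to a basic question: can decay replace the assumptions on $\A$ altogether, and if so, how much decay is needed? Bounds based on the smallest singular value say little here. Even for $K$ independent integer columns of norm at most $H$, that value can be $H^{-\Theta(K)}$. Such bounds then require the ratio of \emph{consecutive} magnitudes to be exponential in $K$.

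This paper answers the question. The critical ratio is $H^{1+o(1)}$, whatever the value of $K$, and above it we find the best sparsity factor attainable in polynomial time. That factor is attained by Algorithm~\ref{a:MVP}, which we call minimum volume pursuit (MVP). The same algorithm handles slow decay, including all signals that satisfy \eqref{e:phi}, under a condition on determinants that does not require the RIP.

\emph{Notation.} We write $\A_j$ for the $j$-th column of $\A$, $\A_S$ for the columns indexed by $S$, and $\PP_S$ for the orthogonal projector onto the orthogonal complement of their span. The volume of a matrix is $\vol(\B)=\det(\B^\top\B)^{1/2}$.

\begin{algorithm}[h]
\caption{MVP with look-ahead $w$}\label{a:MVP}
Input: $\y$, $\A$ and an integer $w\ge1$. Initialize: $S=\emptyset$, $\rr=\y$.\\
While $\rr\ne\0$ and some column of $\A$ lies outside the span of $\A_S$:
\begin{algorithmic}[1]
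\STATE Let $\C$ be the projection of $\A$ onto the orthogonal complement of the span of $\A_S$ and $\y$.
\STATE Call $T\subseteq\{1,\dots,n\}\setminus S$ admissible if $1\le|T|\le w$ and $\A_{S\cup T}$ has full column rank.
\STATE Choose an admissible $T$ minimizing $\vol(\C_T)^{1/|T|}$, preferring smaller sets in a tie.
\STATE Set $S=S\cup T$ and $\rr=\PP_S\y$.
\end{algorithmic}
Output: the vector $\hat\x$ supported on $S$ that minimizes $\|\y-\A\hat\x\|_2$.
\end{algorithm}

For $w=1$, MVP minimizes
\[
\|\C_j\|_2^2=\|\PP_S\A_j\|_2^2-\langle\A_j,\rr\rangle^2/\|\rr\|_2^2 .
\]
Dropping the first term gives the OMP rule, and both rules cost $O(mn)$ operations per iteration. For fixed $w$ and rational data, MVP runs in polynomial time, since it only compares powers of ratios of Gram determinants.

The distance from a column to a subspace augmented by the data is also the criterion of the MUSIC-type methods for multiple measurement vectors \cite{LBJ,KLY}. Our use of an integer Gram determinant as a potential is borrowed from the analysis of lattice reduction \cite{LLL}.

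\section{Main Results}

We begin with the measure of decay used throughout.

\begin{definition}
Let $|x_{(1)}|\ge|x_{(2)}|\ge\cdots$ be the magnitudes of the nonzero entries of $\x$. For $w\ge1$, put
\[
\tau_w(\x)=\max_i\frac{1}{|x_{(i)}|}\sum_{j\ge i+w}|x_{(j)}|,\qquad \tau_w(\0)=0 .
\]
For $\alpha>1$, we call $\x$ \emph{$\alpha$-decaying} if $\tau_1(\x)\le1/(\alpha-1)$.
\end{definition}

\begin{lemma}\label{l:decay}
\begin{enumerate}
\item[(a)] Every $\alpha$-strongly-decaying signal is $\alpha$-decaying.
\item[(b)] A $K$-sparse signal satisfying \eqref{e:phi} has $\tau_1(\x)\le\phi(K)-1$.
\item[(c)] An $\alpha$-decaying signal has $\tau_w(\x)\le\alpha^{1-w}/(\alpha-1)$.
\item[(d)] Deleting entries of $\x$ does not increase $\tau_w(\x)$.
\end{enumerate}
\end{lemma}

All proofs are in Sec.~\ref{s:proofs}. Our first theorem applies to every integer matrix, and hence, after scaling, to every matrix stored with finite precision.

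\begin{theorem}\label{t:main}
Let $\A\in\mathbb{Z}^{m\times n}$ have column norms at most $H$, where $H>1$. Let $\gamma>1$, let $\x\in\mathbb{R}^n$ be $K$-sparse, and run MVP with $w=1$.
\begin{enumerate}
\item[(a)] If $\y=\A\x$ and $\x$ is $(1+H^\gamma)$-decaying, then MVP stops after at most $\frac{\gamma}{\gamma-1}K$ iterations, and $\A\hat\x=\y$.
\item[(b)] If, in addition, every set of at most $\frac{\gamma}{\gamma-1}K+1$ columns is linearly independent, then $\hat\x=\x$.
\item[(c)] If $\y=\A\x+\e$ for an arbitrary $\e$ and $\x$ is $4H^\gamma$-decaying, then $\|\rr\|_2\le12H^\gamma\|\e\|_2$ after at most $\frac{\gamma}{\gamma-1}K$ iterations.
\end{enumerate}
\end{theorem}

We make three remarks. First, MVP does not need to know $K$, $H$ or $\gamma$, and the entries of $\x$ need not be integers.

Second, exhaustive search recovers all $K$-sparse signals exactly when every $2K$ columns are independent. For $\gamma>2$, part (b) asks for no more than this. On these signals, MVP therefore succeeds with every integer matrix for which exhaustive search has its usual guarantee.

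Third, for a $\pm1$ matrix, such as any set of rows of a Walsh--Hadamard matrix, $\gamma=2$ corresponds to the ratio $m+1$. For a $0/1$ matrix with at most $d\ge2$ ones per column, it corresponds to the ratio $d+1$, whatever the dimensions and the pattern of ones.

The next theorem shows that the factor in Theorem~\ref{t:main}(a) cannot be improved at any decay rate.

\begin{theorem}\label{t:hard}
Fix $\gamma>1$ and $\epsilon>0$. Given an integer matrix $\A$, a bound $H\le n^{O(1)}$ on its column norms, an integer vector $\y$ and an integer $K$, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item $\y=\A\x$ for some $K$-sparse $(1+H^\gamma)$-strongly-decaying $\x$;
\item every real solution of $\A\z=\y$ has more than $\big(\frac{\gamma}{\gamma-1}-\epsilon\big)K$ nonzero entries.
\end{itemize}
\end{theorem}

The class of signals grows as $\gamma$ decreases, and $\gamma/(\gamma-1)\to\infty$ as $\gamma\downarrow1$. Theorems~\ref{t:main} and~\ref{t:hard} thus give the following complete answer.

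\begin{corollary}
Suppose $\mathrm{P}\ne\mathrm{NP}$. Consider polynomial-time algorithms that find a $\kappa K$-sparse solution of \eqref{e:model}, on rational data, whenever $\A$ is an integer matrix with column norms at most $H$ and $\x$ is $K$-sparse and $(1+H^\gamma)$-strongly-decaying. For $\gamma>1$, the least achievable constant is $\kappa=\gamma/(\gamma-1)$. For $\gamma\le1$, no constant is achievable.
\end{corollary}

The independence condition in Theorem~\ref{t:main}(b) is also essentially optimal at integer exponents, even for decoders with unlimited time.

\begin{proposition}\label{p:unique}
Let $P\ge2$ and $t\ge1$ be integers, and let $K=(P-1)t$. For every $1<\gamma<P$, there is an integer matrix, with column norms at most some $H>1$, in which every $\frac{P}{P-1}K-1$ columns are independent and yet two distinct $K$-sparse $(1+H^\gamma)$-strongly-decaying signals have the same measurements.
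\end{proposition}

For $\gamma$ close to $P$, this differs from the sufficient condition by two columns.

Next, we consider real matrices and slow decay. For $L\le n$, define the restricted volume
\[
\Delta_L(\A)=\min_{|T|=L}\vol(\A_T).
\]
We say that $g>0$ is a \emph{rate} for $(\x,w)$ if at least one of the following holds:
\begin{align}
&\tau_w(\x)\le g^w; \label{e:rate1}\\
&w\ge2,\quad \tau_1(\x)\le\varphi-1\quad\text{and}\quad g=e^{-1/(4\varphi^2)}\quad\text{for some }\varphi\ge2. \label{e:rate2}
\end{align}
Condition \eqref{e:rate1} allows groups of $w$ equal magnitudes. By Lemma~\ref{l:decay}(b), condition \eqref{e:rate2} covers every $K$-sparse signal satisfying \eqref{e:phi} with $\phi(K)\le\varphi$.

\begin{theorem}\label{t:vol}
Let $\A\in\mathbb{R}^{m\times n}$ have column norms at most $1$, let $\x$ be $K$-sparse, and let $g<1$ be a rate for $(\x,w)$. If
\begin{equation}\label{e:volcond}
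\Delta_L(\A)>g^{\,L-K-w+1}
\end{equation}
for some $L\le n$, then MVP with look-ahead $w$ recovers $\x$ from \eqref{e:model}.
\end{theorem}

By Lemma~\ref{l:decay}(c), an $\alpha$-decaying signal has the rate
\begin{equation}\label{e:gw}
g_w=\frac1\alpha\Big(\frac{\alpha}{\alpha-1}\Big)^{1/w},
\end{equation}
which tends to $1/\alpha$ as $w\to\infty$. So for every $v>1/\alpha$ there are integers $w$ and $C$, depending only on $\alpha$ and $v$, such that $\Delta_{CK}(\A)^{1/(CK)}\ge v$ suffices. In other words, the \emph{geometric mean} of the singular values of each submatrix has to exceed $1/\alpha$. The smallest singular value may be exponentially small.

This gives a worst-case guarantee beyond the limit $\mu<1/K$ of \cite{HDS}.

\begin{corollary}\label{c:coh}
Let $\A$ have $n\ge2K+1$ unit-norm columns and coherence $\mu=\max_{i\ne j}|\langle\A_i,\A_j\rangle|$. Suppose that $\|\A\z\|_2\ge\sigma\|\z\|_2$ for all $(2K+1)$-sparse $\z$, where $0<\sigma<1$. If $\varphi\ge2$ and
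\begin{equation}\label{e:coh}
4(2K+1)\,\varphi^2\mu^2\big(1+2\ln(1/\sigma)\big)<1,
\end{equation}
then MVP with $w=2$ recovers every $K$-sparse signal satisfying \eqref{e:phi} with $\phi(K)\le\varphi$.
\end{corollary}

For bounded $\varphi$ and $\sigma\ge n^{-O(1)}$, condition \eqref{e:coh} allows $K$ of order $1/(\mu^2\ln n)$. This is the average-case order of \cite{Sch}, now for all supports and signs.

Finally, we turn to random matrices, including discrete ones.

\begin{theorem}\label{t:random}
Fix $\alpha>1$, $0<\theta<1$, $\rho>0$, and a sub-Gaussian distribution with mean $0$ and variance $1$. Let $\A$ have independent entries with this distribution, and let $n\to\infty$ with $K=n^{\theta+o(1)}$ and $m/K\to\rho$.
\begin{enumerate}
\item[(a)] If $\rho>\max\{\frac{\alpha^2}{\alpha^2-1},\frac2\theta-1\}$, then there is a constant $w$ such that, with probability tending to one, MVP recovers all $K$-sparse $\alpha$-decaying signals and selects only $O(\ln n)$ indices outside the support.
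\item[(b)] For uniform $\pm1$ entries, the same holds if $\rho>\max\{\frac{\alpha^2}{\alpha^2-1},\frac2\theta-2\}$.
\item[(c)] For uniform $\pm1$ entries and $\rho<\frac2\theta-2$, with probability tending to one, no decoder recovers all $K$-sparse $\alpha$-strongly-decaying signals.
\end{enumerate}
\end{theorem}

The constant $2/\theta-2$ is the threshold for linear independence of columns found by Ferber, Sah, Sawhney and Zhu \cite{FSSZ}, and part (c) follows directly from their theorem. The new point is that a polynomial-time algorithm reaches it. For example, if $\theta\le1/2$ and $\alpha\ge\sqrt2$, then $(2/\theta-2+o(1))K$ Bernoulli measurements are necessary and sufficient. Basis pursuit needs order $K\ln(n/K)$ measurements for the same class, because its success depends only on the signed support and the lower bound of \cite[Lemma 2.4]{FPRU} applies.

\section{Proofs}\label{s:proofs}

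\subsection{Useful lemmas}

We use two elementary facts about volume. First, $\vol(\B)$ is the product of the distances of the columns of $\B$ from the spans of their predecessors, in any order. Second, applying an orthogonal projector to $\B$ does not increase its volume.

\begin{proof}[Proof of Lemma~\ref{l:decay}]
Part (a) follows by summing a geometric series. For (b), combine \eqref{e:phi} with $\|\x_S\|_2^2\le\|\x_S\|_1\|\x_S\|_\infty$ to get $\|\x_S\|_1\le\phi(K)\|\x_S\|_\infty$, and take for $S$ the entries of rank at least $i$.

For (c), let $s_i=\sum_{j\ge i}|x_{(j)}|$. Then $|x_{(i)}|\ge(\alpha-1)s_{i+1}$, so $s_i\ge\alpha s_{i+1}$. Hence $s_{i+w}\le\alpha^{1-w}s_{i+1}\le\alpha^{1-w}|x_{(i)}|/(\alpha-1)$.

For (d), two entries that are at least $w$ ranks apart after a deletion were at least $w$ ranks apart before it.
\end{proof}

The next lemma is the reason MVP works. Because $\y$ lies in the span of the true columns, a column close to the span of $\A_S$ and $\y$ is also close to the span of $\A_{\Omega\cup S}$. Every mistake therefore uses up volume.

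\begin{lemma}\label{l:step}
Let $\A$ have column norms at most $H$, let $\y=\A\x$, and let $g$ be a rate for $(\x,w)$. Suppose MVP has reached a set $S$ with $\rr\neq\0$, and that $\A_{\Omega\cup S}$ has full column rank. Then MVP selects a set $T$, and if $T_1=T\setminus\Omega$ is nonempty,
\begin{equation}\label{e:step}
\vol(\PP_{\Omega\cup S}\A_{T_1})\le(gH)^{|T_1|}.
\end{equation}
\end{lemma}

\begin{proof}
Scaling $\A$ does not affect the selections, so assume $H=1$. The set $R=\Omega\setminus S$ is nonempty, and each of its nonempty subsets of size at most $w$ is admissible. Label its elements $1,2,\dots$ in order of decreasing $|x_i|$. Projecting \eqref{e:model} gives
\begin{equation}\label{e:relation}
\sum_{i\in R}x_i\C_i=\0 .
\end{equation}

We first show that the minimum $g_*$ in line 3 of Algorithm~\ref{a:MVP} is at most $g$. If $|R|\le w$, then $\vol(\C_R)=0$ by \eqref{e:relation}. So let $|R|>w$.

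Under \eqref{e:rate1}, relation \eqref{e:relation} and Lemma~\ref{l:decay}(d) show that $\C_1$ is within distance $g^w$ of the span of $\C_2,\dots,\C_w$. All columns of $\C$ have norm at most $1$, so $\vol(\C_{\{1,\dots,w\}})\le g^w$.

Under \eqref{e:rate2}, put $\zeta=\|\C_1\|_2^2\le1$. The inner product of \eqref{e:relation} with $\C_1$ gives an $i\in R\setminus\{1\}$ with $|\langle\C_1,\C_i\rangle|\ge\zeta/\varphi$. Since $\varphi\ge2$,
\[
\vol(\C_{\{1,i\}})^2\le\zeta-\zeta^2/\varphi^2\le1-\varphi^{-2}\le g^4 .
\]
In both cases $g_*\le g$.

Now let $T_0=T\cap\Omega$. We have $\vol(\C_T)=\vol(\C_{T_0})\,V_1$, where $V_1$ is the volume of $\A_{T_1}$ after projecting out $\y$ and $\A_{S\cup T_0}$, and an empty matrix has volume $1$. If $T_0\ne\emptyset$, then $T_0$ is admissible and smaller than $T$, so $\vol(\C_{T_0})>g_*^{|T_0|}$ by the selection rule. Whether or not $T_0$ is empty, it follows that $V_1\le g_*^{|T_1|}$.

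The span of $\A_{\Omega\cup S}$ contains $\y$ and the columns of $\A_{S\cup T_0}$. Hence the left side of \eqref{e:step} is at most $V_1$.
\end{proof}

Both converse results use a matrix for which one measurement vector has several strongly decaying representations. Let $P>Q\ge1$, $t\ge1$ and $h\ge10P^Q$ be integers, and put $N=Pt$. Index coordinates by $k=0,\dots,N-1$. Let $\bar k\in\{0,\dots,P-1\}$ be the residue of $k$ modulo $P$, and let $\mathcal{K}_b=\{k:\bar k=b\}$. For $a\in\{0,\dots,Q\}$, define $\x^a\in\mathbb{Z}^N$ by
\begin{equation}\label{e:xa}
x^a_k=o_k+F_a(\bar k)h^k,\qquad
F_a(X)=\prod_{\substack{0\le b\le Q\\ b\ne a}}(X-b),\qquad
o_k=\begin{cases}0,&\bar k\le Q,\\ h^{N+P(k+1)},&\bar k>Q.\end{cases}
\end{equation}

\begin{lemma}\label{l:gadget}
There is a matrix $\D\in\mathbb{Z}^{(N-Q)\times N}$, with column norms at most $(Q+1)P!\,h^Q$, such that:
\begin{enumerate}
\item[(a)] its kernel consists of the vectors $(F(\bar k)h^k)_k$, where $F$ is a real polynomial of degree less than $Q$;
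\item[(b)] the vector $\y^0=\D\x^a$ does not depend on $a$.
\end{enumerate}
Moreover, $\x^a$ is $(h^P/2)$-strongly-decaying, and its support is $\mathcal{K}_a\cup\bigcup_{b>Q}\mathcal{K}_b$, which has $(P-Q)t$ elements.
\end{lemma}

\begin{proof}
For $0\le j<N-Q$, the residues $b_l=\overline{j+l}$, $0\le l\le Q$, are distinct. Put
\[
d_{j,l}=P!\Big/\prod_{l'\ne l}(b_l-b_{l'}).
\]
The denominator divides $b_l!\,(P-1-b_l)!$, which divides $P!$. So $d_{j,l}$ is a nonzero integer of magnitude at most $P!$. Up to the factor $P!$, these are the coefficients of a divided difference of order $Q$. Hence $\sum_ld_{j,l}F(b_l)=0$ whenever $\deg F<Q$.

Let row $j$ of $\D$ have the entry $d_{j,l}h^{Q-l}$ in column $j+l$ for $0\le l\le Q$, and zeros elsewhere. Each column has at most $Q+1$ nonzero entries, which gives the norm bound. The vectors in (a) form a $Q$-dimensional subspace of the kernel. As $\D$ is in echelon form with $N-Q$ nonzero rows, this is the whole kernel. The $F_a$ are monic of degree $Q$, so their differences have degree less than $Q$, and (b) follows.

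For $\bar k\le Q$, the entry $x^a_k$ is nonzero exactly when $\bar k=a$. Consecutive entries on $\mathcal{K}_a$ have ratio $h^P$. For every $k$ we have $|F_a(\bar k)h^k|\le P^Qh^{N-1}\le h^N/10$. Thus each entry with $\bar k>Q$ lies between $0.9\,o_k$ and $1.1\,o_k$. These entries have consecutive ratios at least $h^P/2$, and each is at least $h^P$ times the magnitude of every entry on $\mathcal{K}_a$.
\end{proof}

We also need the following published results.

\begin{lemma}[Guruswami and Lee \cite{GL}]\label{l:GL}
Fix an integer $q\ge2$ and $\delta>0$. Given a $2q$-uniform hypergraph on $\nu$ vertices, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item the vertices have a $q$-coloring in which every edge contains all $q$ colors;
\item every set of at least $\delta\nu$ vertices contains an edge.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:prob}
Let $\boldsymbol{\xi}$ have independent entries distributed as in Theorem~\ref{t:random}. There are $c,C>0$ and $p_0<1$, depending only on the distribution, for which the following hold.
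\begin{enumerate}
\item[(a)] {\rm(\cite{RV})} For $\boldsymbol{\xi}\in\mathbb{R}^m$, a fixed subspace $W$ and $u>0$,
\[
\mathbb{P}\big(|\dist(\boldsymbol{\xi},W)-\sqrt{m-\dim W}|>u\big)\le2e^{-cu^2}.
\]
\item[(b)] {\rm(Kolmogorov--Rogozin inequality \cite{Rog})} For a fixed $\z$ with $s\ge1$ nonzero entries,
\[
\mathbb{P}(\langle\boldsymbol{\xi},\z\rangle=0)\le\min\{p_0,C/\sqrt s\}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Ferber, Sah, Sawhney and Zhu \cite{FSSZ}]\label{l:FSSZ}
Fix $0<\kappa<1$ and $\epsilon>0$, and let $\A$ be uniform on $\{\pm1\}^{m\times n}$ with $m\to\infty$. With probability tending to one, every $\lfloor\kappa m\rfloor$ columns are independent if $n\le m^{1+1/(2\kappa)-\epsilon}$, and some $\lfloor\kappa m\rfloor$ columns are dependent if $n\ge m^{1+1/(2\kappa)+\epsilon}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{t:main}}

Here the columns may be linearly dependent, so we argue directly. Let $U$ be the span of $\A_\Omega$, and let $V$ be the span of $\A_S$ at the start of an iteration. Put $R=\{i\in\Omega:\A_i\notin V\}$. When $R$ is nonempty, let $i_1\in R$ maximize $|x_i|$. The set $\{i_1\}$ is then admissible.

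(a) Suppose $\rr\ne\0$. Then $R\ne\emptyset$, so MVP does not stop. Projecting \eqref{e:model} gives $\sum_{i\in R}x_i\C_i=\0$, and hence $\|\C_{i_1}\|_2\le H\tau_1(\x)\le H^{1-\gamma}$. Since $\y\in U$, the selected column $\A_j$ satisfies
\begin{equation}\label{e:close}
\dist(\A_j,U+V)\le H^{1-\gamma},
\end{equation}
because this distance is at most $\|\C_j\|_2\le\|\C_{i_1}\|_2$.

Call the selected column \emph{new} if it does not lie in $U+V$ when it is selected. Fix a basis of $U$ among the columns of $\A_\Omega$. After any number of iterations, this basis together with the $t$ new columns is a basis of the current space $U+V$. Its Gram determinant is a positive integer, so its volume is at least $1$. By \eqref{e:close},
\[
1\le H^K\cdot H^{(1-\gamma)t},
\]
that is, $t\le K/(\gamma-1)$. The selected columns are independent, so
\begin{equation}\label{e:dim}
|S|\le\dim(U+V)\le K+t\le\frac{\gamma}{\gamma-1}K .
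\end{equation}
Hence MVP stops within this many iterations, with $\rr=\0$.

(b) At termination, the columns of $\A_{\Omega\cup S}$ span $U+V$. If they were dependent, some $\dim(U+V)+1$ of them would be dependent, contrary to \eqref{e:dim} and the hypothesis. So $\A(\hat\x-\x)=\0$ implies $\hat\x=\x$.

(c) Put $\alpha=4H^\gamma$, and consider an iteration that starts with $\|\rr\|_2>3\alpha\|\e\|_2$. Then $R\ne\emptyset$, since otherwise $\rr=\PP_S\e$. As $\tau_1(\x)\le1$, we have $\|\rr\|_2\le2H|x_{i_1}|+\|\e\|_2$. Therefore $\|\e\|_2\le H|x_{i_1}|/\alpha$. Projecting $\y=\A\x+\e$ now gives
\[
\|\C_j\|_2\le\|\C_{i_1}\|_2\le\frac{H}{\alpha-1}+\frac H\alpha\le\frac{3H}{\alpha}
\]
for the selected index $j$.

We can write $\A_j=\boldsymbol{v}+\beta\rr+\C_j$ with $\boldsymbol{v}\in V$ and $|\beta|\le H/\|\rr\|_2$. Since $\rr-\e\in U+V$,
\[
\dist(\A_j,U+V)\le\|\C_j\|_2+|\beta|\,\|\e\|_2\le\frac{4H}{\alpha}=H^{1-\gamma}.
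\]
Thus \eqref{e:close} holds in each such iteration. The residual norm is nonincreasing, so these iterations come first, and \eqref{e:dim} bounds their number. \qed

\subsection{Proofs of Theorem~\ref{t:hard} and Proposition~\ref{p:unique}}

\begin{proof}[Proof of Theorem~\ref{t:hard}]
Like the classical reduction \cite{Nat}, ours starts from a covering problem. The difficulty is that a decaying solution cannot have two entries of the same size. We give each vertex of a hypergraph a copy of $\D$ at its own scale, and let the representation $\x^a$ stand for the color $a$. A vertex that uses one color then costs $(P-Q)t$ columns, while a vertex that uses all colors costs almost $Pt$.

\emph{Parameters.} Choose integers $P>Q\ge1$ with $P/Q>\gamma$, and then $0<\delta<1/(Q+1)$, such that
\begin{equation}\label{e:gap}
\frac{(1-(Q+1)\delta)(1-\delta)P}{P-Q+\delta}>\frac{\gamma}{\gamma-1}-\epsilon .
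\end{equation}
This holds when $P/Q$ is close to $\gamma$ and $\delta$ is small. Take an instance of Lemma~\ref{l:GL} with vertices $1,\dots,\nu$, colors $0,\dots,Q$ and at least one edge.

A \emph{demand} is a pair $(E,a)$ of an edge and a color. A \emph{test} is a triple $(E,a,u)$ with $u\in E$. Number the demands $1,\dots,J$ and the tests $1,\dots,B$, so that $J\le B$. Put $t=\lceil B/\delta\rceil$, and choose a prime $p$ with $t<p\le2t$. Finally, choose $h\ge10P^Q$ with $h\equiv1\pmod p$ and
\begin{equation}\label{e:h}
h^P/4\ge1+H^\gamma,\qquad\text{where }H=2tp(Q+1)P!\,h^Q .
\end{equation}
Since $P>\gamma Q$, both $h$ and $H$ can be taken polynomial in $t$. Let $\D$, $\x^a$ and $\y^0$ be as in Lemma~\ref{l:gadget}.

\emph{Test vectors.} If test number $\ell$ has color $a$, define $\f_\ell\in\mathbb{Z}^N$, supported in $\mathcal{K}_a$, by
\[
f_\ell(a+Pi)=i^\ell\bmod p,\qquad 0\le i<t .
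\]
These vectors have the following property.
\begin{quote}
$(*)$ Let $\beta\in\mathbb{R}$, and let $\lambda_\ell$ be real numbers, indexed by the tests of color $a$ and not all zero. Then $\beta h^k-\sum_\ell\lambda_\ell f_\ell(k)$ vanishes for at most $B$ values of $k\in\mathcal{K}_a$.
\end{quote}
To see this, consider the integer matrix with rows $(h^{a+Pi},\,i\bmod p,\,\dots,\,i^B\bmod p)$ for $0\le i<t$. Modulo $p$, any $B+1$ of its rows form a Vandermonde matrix with distinct nodes. Their determinant is therefore a nonzero integer, which proves $(*)$.

\emph{The instance.} The matrix $\A$ has a block of $N-Q$ rows for each vertex and one row for each demand. It has two kinds of columns.
\begin{itemize}
\item Each vertex $u$ has $N$ columns, equal to $\D$ in block $u$ and zero elsewhere.
\item Each test $\ell=(E,a,u)$ has one column, equal to $\D\f_\ell$ in block $u$, to $1$ in the row of $(E,a)$, and to zero elsewhere.
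\end{itemize}
All column norms are at most $1+tp(Q+1)P!\,h^Q\le H$. Since $n\ge t$, we have $H\le n^{O(1)}$.

Put $M=10Jp\,h^P\max_a\|\x^a\|_\infty$. Let $\y$ equal $M^{J+u}\y^0$ in block $u$, and $M^j$ in the row of demand $j$. Set
\begin{equation}\label{e:K}
K=\nu(P-Q)t+J\le\nu t(P-Q+\delta).
\end{equation}
All numbers have polynomial bit length, and the instance can be built in polynomial time.

Write a vector $\z\in\mathbb{R}^n$ in terms of its vertex parts $\z_u\in\mathbb{R}^N$ and its test coefficients $\lambda_\ell$. Then $\A\z=\y$ is equivalent to
\begin{align}
\sum_{u\in E}\lambda_{(E,a,u)}&=M^j&&\text{for each demand }j=(E,a),\label{e:demand}\\
\D\Big(\z_u+\sum_{\ell\text{ at }u}\lambda_\ell\f_\ell\Big)&=M^{J+u}\y^0&&\text{for each vertex }u.\label{e:block}
\end{align}

\emph{The first case.} Let $\chi$ be a coloring in which every edge contains all colors. For each demand $j=(E,a)$, choose one $u\in E$ with $\chi(u)=a$ and put $\lambda_{(E,a,u)}=M^j$. Set all other test coefficients to zero, and put
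\[
\z_u=M^{J+u}\x^{\chi(u)}-\sum_{\ell\text{ at }u}\lambda_\ell\f_\ell .
\]
Then \eqref{e:demand} and \eqref{e:block} hold.

The subtracted vector is supported in $\mathcal{K}_{\chi(u)}$, and its entries are at most $JpM^J\le M^{J+1}/10$. The nonzero entries of $M^{J+u}\x^{\chi(u)}$ have magnitude at least $M^{J+1}$. So the subtraction preserves the support and multiplies each entry by a factor in $[0.9,1.1]$. In particular, $\z$ has exactly $K$ nonzero entries.

Within one vertex part, consecutive magnitudes have ratio at least $(0.9/1.1)h^P/2\ge h^P/4$. By the choice of $M$, every nonzero magnitude in $\z_{u+1}$ is at least $h^P$ times every magnitude in $\z_u$. Every nonzero magnitude in $\z_1$ is at least $0.9M^{J+1}$, while the nonzero test coefficients are $M^J,\dots,M$. By \eqref{e:h}, $\z$ is $(1+H^\gamma)$-strongly-decaying.

\emph{The second case.} Suppose every set of at least $\delta\nu$ vertices contains an edge, and let $\z$ be any solution. For a color $a$, let $I_a$ be the set of vertices at which all tests of color $a$ have coefficient zero. By \eqref{e:demand}, $I_a$ contains no edge, so $|I_a|<\delta\nu$. Hence at least $(1-(Q+1)\delta)\nu$ vertices lie in none of the sets $I_a$.

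Let $u$ be such a vertex. By \eqref{e:block}, \eqref{e:xa} and Lemma~\ref{l:gadget}, there is a real polynomial $F$ with
\[
z_u(k)=M^{J+u}o_k+F(\bar k)h^k-\sum_{\ell\text{ at }u}\lambda_\ell f_\ell(k).
\]
On $\mathcal{K}_a$ with $a\le Q$, the first term vanishes and only tests of color $a$ contribute. Since $u\notin I_a$, property $(*)$ shows that $\z_u$ has at most $B$ zeros there. On $\mathcal{K}_b$ with $b>Q$, the last term vanishes and the numbers $o_k/h^k$ are distinct, so $\z_u$ has at most one zero there.

Thus $\z_u$ has at least $P(t-B)\ge(1-\delta)Pt$ nonzero entries, and $\z$ has at least
\[
(1-(Q+1)\delta)(1-\delta)\nu Pt .
\]
By \eqref{e:gap} and \eqref{e:K}, this exceeds $(\frac{\gamma}{\gamma-1}-\epsilon)K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:unique}]
Use Lemma~\ref{l:gadget} with $Q=1$, and put $H=2P!\,h$. Take $h$ so large that $h^P/2\ge1+H^\gamma$. The kernel of $\D$ is spanned by $(h^k)_k$, which has no zero entry. So every $N-1=\frac{P}{P-1}K-1$ columns are independent. The two signals are $\x^0$ and $\x^1$.
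\end{proof}

\subsection{Proofs of Theorem~\ref{t:vol} and Corollary~\ref{c:coh}}

\begin{proof}[Proof of Theorem~\ref{t:vol}]
Since the columns have norm at most $1$, we have $\Delta_L(\A)\le\vol(\A_T)\le1$ whenever $|T|\le L$. In particular, \eqref{e:volcond} forces $L-K-w\ge0$, and every set of at most $L$ columns is independent.

Let $t=|S\setminus\Omega|$. We claim that throughout the run,
\[
t\le L-K-w\qquad\text{and}\qquad\vol(\A_{\Omega\cup S})\le g^t .
\]
Both hold initially. If they hold before an iteration, Lemma~\ref{l:step} applies and preserves the second inequality. The new value of $t$ is at most $L-K$, so
\[
g^{\,L-K-w+1}<\Delta_L(\A)\le\vol(\A_{\Omega\cup S})\le g^t .
\]
This restores the first inequality.

The set $S$ grows as long as $\rr\ne\0$, so MVP stops with $\rr=\0$. Then $\A_{\Omega\cup S}$ has full column rank, and $\hat\x=\x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:coh}]
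For $\lambda\ge\sigma^2$,
\[
\lambda-1-\ln\lambda=(\lambda-1)^2\int_0^1\frac{u\,du}{1+u(\lambda-1)}
\le(\lambda-1)^2\,\frac{\ln\sigma^{-2}}{1-\sigma^2}
\le(\lambda-1)^2\big(1+2\ln(1/\sigma)\big).
\]
Let $|T|=L=2K+1$, and let $\lambda_i$ be the eigenvalues of $\A_T^\top\A_T$. They satisfy $\sum_i(\lambda_i-1)=0$ and $\sum_i(\lambda_i-1)^2\le L(L-1)\mu^2$. By \eqref{e:coh},
\[
-\ln\vol(\A_T)=\frac12\sum_i(\lambda_i-1-\ln\lambda_i)
\le K(2K+1)\mu^2\big(1+2\ln(1/\sigma)\big)<\frac{K}{4\varphi^2}.
\]
This is \eqref{e:volcond} for $w=2$ and the rate \eqref{e:rate2}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:random}}

We prove (a) and (b) together. Since $1-1/\rho>\alpha^{-2}$, we can fix $\eta>0$ and $w$ such that, with $L=\lfloor(1+\eta)K\rfloor$ and $g_w$ as in \eqref{e:gw},
\begin{equation}\label{e:short}
(1+\eta)g_w\sqrt m<(1-\eta)\sqrt{m-L}
\end{equation}
for all large $n$. We also take $\eta$ so small that $\rho/(1+\eta)$ exceeds $1$, and exceeds $2/\theta-1$ in case (a) or $2/\theta-2$ in case (b). We show that each of the following three events has probability tending to one.

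\emph{1. All column norms are at most $(1+\eta)\sqrt m$.} This follows from Lemma~\ref{l:prob}(a) and a union bound.

\emph{2. Every $L$ columns are independent.} In case (b), we have $n=m^{1/\theta+o(1)}$, and Lemma~\ref{l:FSSZ} applies with $\kappa$ slightly larger than $(1+\eta)/\rho$.

In case (a), consider a minimal dependent set of $s\le L$ columns. Its kernel is spanned by a vector with $s$ nonzero entries. Some $s-1$ rows determine this vector up to scale, and all other rows are orthogonal to it. Conditioning on those $s-1$ rows and using Lemma~\ref{l:prob}(b), we bound the failure probability by
\[
\sum_{s=1}^L\binom ns\binom m{s-1}\min\{p_0,C/\sqrt s\}^{\,m-s+1}.
\]
The terms with $s\le m/\ln^2n$ are at most $n^{2s}p_0^{m/2}$, which is exponentially small in $m$. For the other terms, $s=n^{\theta+o(1)}$, and the logarithm of the term is at most
\[
\Big(s(1-\theta)-(m-s)\frac\theta2+o(m)\Big)\ln n
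\le\Big(L\Big(1-\frac\theta2\Big)-\frac{m\theta}2+o(m)\Big)\ln n .
\]
Since $\lim m/L>2/\theta-1$, this is at most $-c'm\ln n$ for some $c'>0$. So the sum tends to zero.

\emph{3. Every sequence of at most $L$ distinct columns has fewer than $C_1\ln n$ short members.} Here a member is \emph{short} if its distance from the span of its predecessors is less than $(1-\eta)\sqrt{m-L}$. It suffices to consider sequences of length $L$.

In a fixed sequence, each member is short with conditional probability at most $2e^{-c''m}$ given its predecessors, by Lemma~\ref{l:prob}(a). There are at most $(2n)^L$ choices of a sequence and a set of positions. The failure probability is thus at most $(2n)^L(2e^{-c''m})^{C_1\ln n}$, which tends to zero for a large constant $C_1$.

Assume these three events, which do not involve the signal, and let $\x$ be any $K$-sparse $\alpha$-decaying signal. List the columns of $\Omega$, followed by the selected columns outside $\Omega$ in order of selection. As long as $|S\setminus\Omega|\le L-K-w$, Lemma~\ref{l:step} applies with $H=(1+\eta)\sqrt m$, and the list has at most $L$ members after the iteration.

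By \eqref{e:step} and \eqref{e:short}, each iteration that selects a column outside $\Omega$ adds a short member to the list. Hence $|S\setminus\Omega|\le wC_1\ln n$ after the iteration, and this is below $L-K-w$ for large $n$. By induction the bound holds throughout. MVP therefore stops with $\rr=\0$ and $|\Omega\cup S|\le L$, so $\hat\x=\x$.

For (c), we first note that, with probability tending to one, some set of at most $K$ columns is dependent. If $\rho<1$, this is immediate. Otherwise, apply Lemma~\ref{l:FSSZ} with $\rho<1/\kappa<2/\theta-2$. Take a $2\alpha$-strongly-decaying signal whose support is such a set, and add a sufficiently small nonzero kernel vector supported in it. The two signals are $\alpha$-strongly-decaying and have the same measurements. \qed

\section{Conclusions}

We determined how much decay makes sparse recovery tractable for an arbitrary integer matrix. With column norms at most $H$ and decay ratio $1+H^\gamma$, a greedy algorithm attains the sparsity factor $\gamma/(\gamma-1)$ for every $\gamma>1$, and improving this factor is NP-hard. The same volume argument gives uniform guarantees for slowly decaying signals without the RIP.

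Two questions remain open. Our hard instances have many linear dependencies among their columns, so they do not settle the case $\gamma\le1$ when every $CK$ columns are independent for a large constant $C$. Also, we do not know whether $O(K)$ random rows of a Fourier matrix of prime order satisfy the volume condition \eqref{e:volcond} for a fixed decay ratio.

\begin{thebibliography}{99}

\bibitem{Nat} B. K. Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM J. Comput.}, vol. 24, 1995.

\bibitem{AK} E. Amaldi and V. Kann, ``On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems,'' \emph{Theoret. Comput. Sci.}, vol. 209, 1998.

\bibitem{PRK} Y. C. Pati, R. Rezaiifar, and P. S. Krishnaprasad, ``Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition,'' in \emph{Proc. Asilomar Conf.}, 1993.

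\bibitem{TG} J. A. Tropp and A. C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.

\bibitem{Zha} T. Zhang, ``Sparse recovery with orthogonal matching pursuit under RIP,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{WY} J. Wen and W. Yu, ``Exact sparse signal recovery via orthogonal matching pursuit with prior information,'' in \emph{Proc. ICASSP}, 2019. arXiv:1904.09398.

\bibitem{DW} M. A. Davenport and M. B. Wakin, ``Analysis of orthogonal matching pursuit using the restricted isometry property,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{WZY} J. Wen, R. Zhang, and W. Yu, ``Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020. arXiv:2008.05071.

\bibitem{EFS} M. Ehler, M. Fornasier, and J. Sigl, ``Quasi-linear compressed sensing,'' \emph{Multiscale Model. Simul.}, vol. 12, 2014. arXiv:1311.1642.

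\bibitem{HDS} C. Herzet, A. Dr\'emeau, and C. Soussen, ``Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016. arXiv:1401.7533.

\bibitem{Sch} K. Schnass, ``Average performance of orthogonal matching pursuit (OMP) for sparse approximation,'' \emph{IEEE Signal Process. Lett.}, vol. 25, 2018.

\bibitem{LBJ} K. Lee, Y. Bresler, and M. Junge, ``Subspace methods for joint sparse recovery,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.

\bibitem{KLY} J. M. Kim, O. K. Lee, and J. C. Ye, ``Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.

\bibitem{LLL} A. K. Lenstra, H. W. Lenstra, and L. Lov\'asz, ``Factoring polynomials with rational coefficients,'' \emph{Math. Ann.}, vol. 261, 1982.

\bibitem{FSSZ} A. Ferber, A. Sah, M. Sawhney, and Y. Zhu, ``Sparse recovery properties of discrete random matrices,'' \emph{Combin. Probab. Comput.}, vol. 32, 2023.

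\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, ``The Gelfand widths of $\ell_p$-balls for $0<p\le1$,'' \emph{J. Complexity}, vol. 26, 2010. arXiv:1002.0672.

\bibitem{GL} V. Guruswami and E. Lee, ``Strong inapproximability results on balanced rainbow-colorable hypergraphs,'' \emph{Combinatorica}, vol. 38, 2018.

\bibitem{RV} M. Rudelson and R. Vershynin, ``Hanson--Wright inequality and sub-gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol. 18, 2013.

\bibitem{Rog} B. A. Rogozin, ``An estimate for concentration functions,'' \emph{Theory Probab. Appl.}, vol. 6, 1961.

\end{thebibliography}

\end{document}
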